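# Short Proofs of the Guarantees for Confidence-Set Support Vector Machines

Claude

*Autonomous unpublished manuscript*

**Abstract.** Wang and Qiao (2018) introduced a support vector machine that outputs a confidence set for each of two classes. Their main theorem states that, with high probability, it meets both coverage requirements and has nearly optimal hinge risk. We give a short proof based on one explicit competitor. We also derive their Fisher consistency theorem and excess risk bound from a single pointwise inequality, which lowers the constant in that bound from $1/(4c^2)+1/(2c)$ to the optimal $1/(2c)$. Two expressions in the printed finite-sample theorem need correction, as we show by an example.

*Keywords:* Classification with confidence, Hinge loss, Fisher consistency, Neyman–Pearson classification

## 1 Introduction

Consider a binary classification problem with independent observations $(X_i,Y_i)$, $i=1,\dots,n$, from a distribution $P$ on $\mathcal X\times\{-1,1\}$. In the framework of Lei (2014), a classifier is a pair of regions $C_{-1},C_1$ that cover $\mathcal X$. Each region must contain a prescribed fraction of its class. The probability of the overlap, called the *ambiguity*, should be small.

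Wang and Qiao (2018), hereafter WQ, learn these regions by minimizing a hinge loss under two hinge constraints. Their Theorem 4 is the joint finite-sample guarantee for coverage and risk, and their Theorem 3 is the deviation bound behind it. Their Theorems 1 and 2 relate the hinge risk to the ambiguity. We prove all four, with the same numbering and with the corrections described in Section 4.2.

For Theorems 1 and 2, WQ use five lemmas, an auxiliary risk, a complete-class argument and a case analysis of six-valued functions. We replace all of this with one lower bound on the conditional hinge risk. The bound is linear in the indicators of the two regions, so the Neyman–Pearson sign argument applies to it directly.

For Theorem 4, WQ compare optimal values over three feasible sets, show that the optimal value is convex in the constraint levels, and estimate its subgradient. We instead move a feasible rule slightly toward the rule that always returns both labels, and compare the estimator with the result. The only outside tools are Rademacher symmetrization, contraction and McDiarmid's inequality, which WQ also use. Our proof also covers the data-dependent intercept and threshold and the random class proportions, which their proof does not treat.

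The closest earlier result is the Neyman–Pearson oracle inequality of Rigollet and Tong (2011), on which WQ's proof is modeled. Mixing with a strictly feasible point is a classical device in convex programming (Robinson, 1975; see Oliveira and Thompson, 2017, for sampled constraints). Kalan, Deng and Hamidi (2026) use a randomized mixture with the all-accepting classifier for the 0–1 loss. The optimal regions are due to Lei (2014); see also Sadinle, Lei and Wasserman (2019). Pointwise analysis of surrogate risks follows Zhang (2004), Bartlett, Jordan and McAuliffe (2006) and Bartlett and Wegkamp (2008). Related guarantees for different, multiclass learners appear in Z. Wang and Qiao (2022) and W. Wang and Qiao (2023). We know of no earlier simplification of WQ's proofs.

Sections 2 and 3 set up the problem and the estimator. Section 4 states the results and Section 5 concludes. All proofs are in the Supplementary Material that follows the references.

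## 2 Background and notations

Fix non-coverage levels $\alpha_{-1},\alpha_1\in(0,1)$. For $j=\pm1$, let $\pi_j=P(Y=j)>0$, let $P_j$ be the law of $X$ given $Y=j$, and let $\eta_j(x)=P(Y=j\mid X=x)$. Put $\eta=\eta_1$. We write $Q\psi$ for the integral of a function $\psi$ against a measure $Q$.

A *rule* is a pair $(f,\varepsilon)$, with $f$ a measurable real function and $\varepsilon\ge0$. Its regions are $C_j=\{jf\ge-\varepsilon\}$. They cover $\mathcal X$, so the ambiguity is
$$
R(f,\varepsilon)=P(|f(X)|\le\varepsilon)=P(X\in C_{-1})+P(X\in C_1)-1 .
$$
The target problem is
$$
\min\ R(f,\varepsilon)\quad\text{subject to}\quad P_j(C_j)\ge1-\alpha_j,\quad j=\pm1. \tag{1}
$$
Let $H_a(z)=(1+a-z)_+$ and $R_H(f,\varepsilon)=E\,H_\varepsilon(Yf(X))$. For fixed $\varepsilon$, the surrogate problem is
$$
\min_f\ R_H(f,\varepsilon)\quad\text{subject to}\quad P_j(C_j)\ge1-\alpha_j,\quad j=\pm1. \tag{2}
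$$

## 3 Learning confidence sets using SVM

Let $\mathcal H_K$ be the reproducing kernel Hilbert space of a measurable kernel with $r=\sup_xK(x,x)<\infty$. Let $\mathcal G$ be the convex set of rules $g=(h+b,\varepsilon)$ with $\|h\|_{\mathcal H_K}\le s$, $b\in\mathbb R$ and $\varepsilon\ge0$. Neither $b$ nor $\varepsilon$ is bounded. Fix any positive
$$
B\ge s\sqrt r ,
$$
so that $|h|\le B$. As usual, suprema over $\mathcal G$ are taken to be measurable; this is automatic when $\mathcal H_K$ is separable.

We describe $(b,\varepsilon)$ by the *offsets* $a_j=\varepsilon+jb$. Their only restriction is $a_{-1}+a_1\ge0$. On class $j$, the constraint loss and the objective loss are the following functions of $x$:
$$
u_j(g)=H_{-\varepsilon}(jf)=(1-a_j-jh)_+,\qquad v_j(g)=H_\varepsilon(jf)=(1+a_{-j}-jh)_+ . \tag{3}
$$
Both are convex in $g$, and $R_H(g)=\sum_j\pi_jP_jv_j(g)$.

Let $n_j$ be the number of observations in class $j$, let $\hat P_j$ be their empirical distribution, and put $\hat\pi_j=n_j/n$. Given $\kappa\ge0$, WQ's estimator $\hat g=(\hat f,\hat\varepsilon)$ solves
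$$
\min_{g\in\mathcal G}\ \sum_j\hat\pi_j\hat P_jv_j(g)\quad\text{subject to}\quad \hat P_ju_j(g)\le\beta_j:=\alpha_j-\frac{\kappa}{\sqrt{n_j}},\quad j=\pm1. \tag{4}
$$
It is compared with the population feasible set
$$
\mathcal F=\{g\in\mathcal G:\ P_ju_j(g)\le\alpha_j,\ j=\pm1\},
$$
which WQ denote by $\mathcal F(0,s)$.

## 4 Theoretical Properties

Section 4.1 concerns the population problems and Section 4.2 the estimator. The two parts are logically independent.

### 4.1 Fisher consistency and excess risk

As in WQ, suppose that $\eta(X)$ has no atoms. Choose $t_{-1},t_1$ so that $C_{-1}^*=\{\eta\le t_{-1}\}$ and $C_1^*=\{\eta\ge t_1\}$ satisfy $P_j(C_j^*)=1-\alpha_j$.

**Assumption 1.** $t_1\le\frac12\le t_{-1}$.

**Assumption 2.** $t_1+c\le\frac12\le t_{-1}-c$ for some $c>0$.

**Theorem 1.** *Under Assumption 1, for each $\varepsilon\ge0$ the function*
$$
f^*=\begin{cases}1+\varepsilon,&\eta>t_{-1},\\ \varepsilon\,\mathrm{sign}(\eta-\frac12),&t_1\le\eta\le t_{-1},\\ -(1+\varepsilon),&\eta<t_1\end{cases}
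$$
*solves both (1) and (2). Up to null sets, every solution of (1) has regions $C_{-1}^*,C_1^*$, and every solution of (2) equals $f^*$.*

The same argument gives a quantitative form.

**Theorem 2.** *Under Assumption 2, every rule satisfying the constraints of (1) obeys*
$$
R(f,\varepsilon)-R(f^*,\varepsilon)\le\frac1{2c}\{R_H(f,\varepsilon)-R_H(f^*,\varepsilon)\}.
$$
*For each $c\in(0,\frac12)$ and $\varepsilon\ge0$, no smaller constant is valid in general.*

This implies WQ's bound, whose constant is $1/(4c^2)+1/(2c)$.

### 4.2 Finite-sample properties

The assumptions of Section 4.1 are not needed here. Fix $\zeta\in(0,1)$.

**Theorem 3.** *With probability at least $1-2\zeta$, for all $g=(f,\varepsilon)\in\mathcal G$ and each $j$ with $n_j\ge1$,*
$$
P_j(jf<-\varepsilon)\le P_ju_j(g)\le\hat P_ju_j(g)+\frac{\{3\sqrt{2\log(1/\zeta)}+1\}B}{\sqrt{n_j}} .
$$

The main theorem says that tightening the constraints secures coverage at a small cost in risk.

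**Theorem 4.** *Let $\kappa=\{6\log(1/\zeta)+1\}B$ and $\mu=\min_j\alpha_j\sqrt{n_j}$. With probability at least $1-6\zeta$, the following holds. If $\mu\ge\kappa$, then every solution $\hat g$ of (4) satisfies*

*(i) $\hat g\in\mathcal F$, and hence $P_j(j\hat f<-\hat\varepsilon)\le\alpha_j$ for $j=\pm1$;*

*(ii)* $\displaystyle R_H(\hat g)-\inf_{g\in\mathcal F}R_H(g)\le\frac{2\kappa}{\sqrt n}+\frac{3\kappa}{\mu}.$

The condition $\mu\ge\kappa$ makes WQ's large-sample requirement explicit; without it, (4) is infeasible. Their second term is $4\kappa/(\min_j\alpha_j\cdot\min_j\sqrt{n_j})$, which is larger than $3\kappa/\mu$.

**Relation to the printed statements.** We correct three misprints by following WQ's own supplement. In their Theorem 3, the factor $1/n_j$ belongs to the empirical sum. In their Theorem 4, the undefined $\nu_j$ is $\alpha_j$, and the benchmark risk is $R_H(f,\varepsilon)$ rather than $R_H(f,\hat\varepsilon)$.

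In addition, WQ write $\sqrt{sr}$ where we write $B$. Our theorems include that value when $s\le1$. They include it for every $s$ if $s$ is read as a bound on the *squared* norm. If $s$ bounds the norm itself, the printed Theorem 4 is false for large $s$. The last part of the supplement gives a counterexample, which also shows that the correction of the benchmark is necessary.

## 5 Conclusion and future works

The population guarantees follow from one pointwise bound on the hinge risk. The finite-sample guarantee follows from one deviation bound and one competitor. As in WQ, Theorem 4 compares hinge risks under hinge constraints, and does not assert convergence to the optimal ambiguity in (1). It would be interesting to obtain a similar guarantee for WQ's adaptively weighted estimator, whose constraints depend on earlier fits.

# Supplementary Material

## Proof of Theorem 1

Put $q_1=t_1$ and $q_{-1}=1-t_{-1}$. The regions of $f^*$ are $C_j^*=\{\eta_j\ge q_j\}$. We have $q_j\le\frac12$ by Assumption 1, and $q_j>0$ because $\alpha_j>0$.

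Let $(f,\varepsilon)$ be feasible, and set $D_j=\mathbf 1_{C_j}-\mathbf 1_{C_j^*}$. Then $D_j\ge0$ where $\eta_j<q_j$, and $D_j\le0$ elsewhere. Hence
$$
q_j\,ED_j\ \ge\ E[\eta_jD_j]=\pi_j\{P_j(C_j)-(1-\alpha_j)\}\ \ge\ 0 . \tag{5}
$$
Thus $ED_j\ge0$, and
$$
R(f,\varepsilon)-R(f^*,\varepsilon)=\sum_jED_j\ge0. \tag{6}
$$

Let $\eta_{\min}=\min(\eta_{-1},\eta_1)$, so that $\eta_{-j}=\eta_{\min}+(1-2\eta_j)_+$. Then
$$
\begin{aligned}
E[H_\varepsilon(Yf)\mid X]&=\eta_{\min}\{H_\varepsilon(f)+H_\varepsilon(-f)\}+\sum_j(1-2\eta_j)_+H_\varepsilon(-jf)\\
&\ge2(1+\varepsilon)\eta_{\min}+\sum_j(1-2\eta_j)_+\mathbf 1_{C_j}.
\end{aligned} \tag{7}
$$
Equality holds for $f^*$. Indeed, $|f^*|\le1+\varepsilon$, and where $\eta_j<\frac12$ the value of $-jf^*$ is $\varepsilon$ on $C_j^*$ and $1+\varepsilon$ off it. Subtracting, and using the sign of $D_j$ again, we get
$$
R_H(f,\varepsilon)-R_H(f^*,\varepsilon)\ \ge\ \sum_jE[(1-2\eta_j)_+D_j]\ \ge\ \sum_j(1-2q_j)\,ED_j\ \ge\ 0. \tag{8}
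$$
By (6) and (8), $f^*$ solves both problems.

Uniqueness follows from the equality cases, all understood almost surely. For a solution of (1), $ED_j=0$. Then (5) gives $(q_j-\eta_j)D_j=0$, and so $D_j=0$ since $\eta(X)$ has no atoms.

For a solution of (2), equality in (8) forces $D_j=0$ on $\{\eta_j<q_j\}$. Then $D_j\le0\le ED_j$, so $D_j=0$. Since $\eta\notin\{0,\frac12,1\}$, equality in (7) gives $|f|\le1+\varepsilon$ and $H_\varepsilon(-jf)=\mathbf 1_{C_j^*}$ for the label $j$ with $\eta_j<\frac12$. These two conditions give $f=f^*$. ∎

## Proof of Theorem 2

Assumption 2 says that $1-2q_j\ge2c$. Since $ED_j\ge0$, the inequality follows from (6) and (8).

For sharpness, let $\eta(X)$ be uniform on $[0,1]$ and let $\alpha_j=(\frac12-c)^2$, so that $q_j=\frac12-c$. Change $f^*$ to $\varepsilon$ on $\{t_{-1}<\eta\le t_{-1}+\delta\}$, where $0<\delta<\frac12-c$. The new rule is feasible. Its excess ambiguity is $\delta$, and its excess hinge risk is $\int_{t_{-1}}^{t_{-1}+\delta}(2z-1)\,dz=\delta(2c+\delta)$. Let $\delta\to0$. ∎

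## Proof of Theorem 3

Put $\tau=\sqrt{2\log(1/\zeta)}$ and $\rho=(3+\tau)B$. Let $\hat Q$ be the empirical distribution of $m$ independent draws $Z_i$ from $Q$, and let $\sigma_i$ be independent uniform signs. We use two standard facts.

**(A)** *Symmetrization and contraction* (Mohri et al., 2012, proof of Theorem 3.1, and Lemma 4.2). For a uniformly bounded class $\Psi$ and a 1-Lipschitz function $\varphi$,
$$
E\sup_{\psi\in\Psi}(Q-\hat Q)\varphi(\psi)\le\frac2m\,E\sup_{\psi\in\Psi}\sum_i\sigma_i\psi(Z_i).
$$

**(B)** *Bounded differences* (McDiarmid, 1989). Let $S$ be a function of $m$ independent variables that changes by at most $L/m$ when one of them is changed. Then $S\le ES+L\tau/(2\sqrt m)$ with probability at least $1-\zeta$.

**Lemma 1.** *For either fixed sign, with probability at least $1-\zeta$,*
$$
S:=\sup_{a\in\mathbb R,\ \|h\|\le s}\pm(Q-\hat Q)(a+h)_+\le\frac{\rho}{\sqrt m}.
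$$

*Proof.* The function $(a+h)_+$ is zero for $a\le-B$ and equals $a+h$ for $a\ge B$. Since $Q-\hat Q$ annihilates constants, we may restrict to $|a|\le B$. Second moments give $E|\sum_i\sigma_i|\le\sqrt m$ and, as in Bartlett and Mendelson (2002),
$$
E\sup_h\sum_i\sigma_ih(Z_i)=s\,E\Big\|\sum_i\sigma_iK(Z_i,\cdot)\Big\|\le B\sqrt m .
$$
Write $2(a+h)_+=a+h+|a+h|$. The constant $a$ contributes nothing to $2ES$. By (A), the other two terms contribute at most $2B/\sqrt m$ and $4B/\sqrt m$. Hence $ES\le3B/\sqrt m$. Each $(a+h)_+$ has oscillation at most $2B$, so (B) with $L=2B$ completes the proof. ∎

For the theorem we may assume $\zeta<\frac12$. Then $\tau>1$, so $\rho\le(3\tau+1)B$. Condition on the labels and apply Lemma 1 with the plus sign to each class. By (3), this gives the second inequality. The first holds because $u_j(g)\ge\mathbf 1\{jf<-\varepsilon\}$. ∎

## Proof of Theorem 4

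We may assume $\zeta<\frac16$, so $\tau>1.89$. Since $\kappa=(3\tau^2+1)B$, we have
$$
2\rho\le\kappa,\qquad 3\rho+4\tau B\le2\kappa. \tag{9}
$$
These inequalities reduce to $3\tau^2-2\tau-5\ge0$ and $6\tau^2-7\tau-7\ge0$.

Apply Lemma 1 with both signs to both classes, conditionally on the labels, and apply (B) to $\pm\hat\pi_1$. With probability at least $1-6\zeta$, for all $g\in\mathcal G$ and each nonempty class $j$,
$$
|(P_j-\hat P_j)u_j(g)|\le\frac\rho{\sqrt{n_j}},\qquad |(P_j-\hat P_j)v_j(g)|\le\frac\rho{\sqrt{n_j}},\qquad|\pi_j-\hat\pi_j|\le\frac{\tau}{2\sqrt n}. \tag{10}
$$
Work on this event and suppose $\mu\ge\kappa$, so that $n_j\ge1$ and $0\le\beta_j<1$. Part (i) is immediate:
$$
P_ju_j(\hat g)\le\beta_j+\rho/\sqrt{n_j}\le\alpha_j.
$$
For part (ii), fix $g\in\mathcal F$.

*Mix.* The rule $g_0$ with $f=0$ and $\varepsilon=1$ has $u_j(g_0)=0$ and $v_j(g_0)=2$. Let $\theta=\min\{1,3\kappa/(2\mu)\}$ and $g_\theta=(1-\theta)g+\theta g_0$. By convexity, (9) and (10),
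$$
\hat P_ju_j(g_\theta)\le(1-\theta)\Big(\alpha_j+\frac{\kappa}{2\sqrt{n_j}}\Big)\le\beta_j .
$$
The last step holds because either $\theta=1$ or $\theta\alpha_j\ge3\kappa/(2\sqrt{n_j})$. Thus $g_\theta$ is feasible for (4). By convexity again,
$$
R_H(g_\theta)\le R_H(g)+2\theta\le R_H(g)+3\kappa/\mu. \tag{11}
$$

*Cap the offsets.* By (3), any rule feasible for (4) has $a_j\ge1-\beta_j-B$. If $a_j$ exceeds $1-\beta_j+B$, lower it to that value. The rule remains feasible, since now $u_j\le\beta_j$ pointwise and $a_{-1}+a_1\ge2-\beta_{-1}-\beta_1>0$. The loss $v_j$ is unchanged, and $v_{-j}$ strictly decreases everywhere, since $1+a_j+jh$ remains positive.

The minimizer $\hat g$ is therefore already capped. Let $\bar g$ be $g_\theta$ with both offsets capped. Then $\bar g$ is feasible for (4), and $R_H(\bar g)\le R_H(g_\theta)$. Both $\hat g$ and $\bar g$ have $|a_j-(1-\beta_j)|\le B$ and $|h|\le B$. Hence $\Delta_j=v_j(\hat g)-v_j(\bar g)$ satisfies $|\Delta_j|\le4B$.

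*Compare.* Optimality of $\hat g$ gives $\sum_j\hat\pi_j\hat P_j\Delta_j\le0$. Using (10), then $\sqrt{n_{-1}}+\sqrt{n_1}\le\sqrt{2n}$, and then (9),
$$
\begin{aligned}
R_H(\hat g)-R_H(\bar g)&\le\sum_j\hat\pi_j(P_j-\hat P_j)\Delta_j+\sum_j(\pi_j-\hat\pi_j)P_j\Delta_j\\
&\le\frac{2\rho(\sqrt{n_{-1}}+\sqrt{n_1})}{n}+\frac{4\tau B}{\sqrt n}\ \le\ \frac{3\rho+4\tau B}{\sqrt n}\ \le\ \frac{2\kappa}{\sqrt n}.
\end{aligned}
$$
Combine this with (11) and take the infimum over $g\in\mathcal F$. ∎

## Necessity of the corrections

This example is not used in the proofs above. Let $X=YU$, where $U$ is independent of $Y$ and has density $(1+z)/2$ on $[-1,1]$, so that $EU=\frac13$. Take $\alpha_j=\frac15$ and $K(x,x')=xx'/(20s)^2$. For every $s$, the ball $\|h\|\le s$ consists of the functions $wx$ with $|w|\le\frac1{20}$. However, $\sqrt{sr}=1/(20\sqrt s)$.

Fix $\kappa$, and let $\bar U_j$ be the sample mean of $U$ in class $j$. With probability tending to one, $\beta_j\ge\frac1{10}$ and $\bar U_j>0$ for both $j$. Feasibility in (4) requires $a_j\ge1-\beta_j-w\bar U_j$, and this lower bound is at least $\frac34$. It is attained, because it gives $u_j=\beta_j+w(\bar U_j-U)\ge0$.

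Since $v_j=1+a_{-j}-wU\ge1$, the minimizer uses these smallest offsets. The objective is then a constant minus $w(\bar U_{-1}+\bar U_1)$, so $w=\frac1{20}$. Therefore
$$
P_1u_1(\hat g)=\alpha_1-\frac\kappa{\sqrt{n_1}}+\frac{\bar U_1-1/3}{20}.
$$

*Normalization.* Take $\zeta=0.01$ and the printed value $\kappa=\{6\log(1/\zeta)+1\}\sqrt{sr}$, which tends to zero as $s\to\infty$. Part (i) fails when $\sqrt{n_1}(\bar U_1-\frac13)>20\kappa$. By the central limit theorem, for a large fixed $s$ the limiting probability of this event is close to $\frac12$. In particular it exceeds $6\zeta$.

*Benchmark.* Take $\pi_1=0.9$ and any fixed $\kappa$. The minimizer above has $R_H(\hat g)\ge1$ and $\hat\varepsilon\le1$. The rule with $f\equiv2$ and $\varepsilon=3$ lies in $\mathcal F$, yet $R_H(f,\hat\varepsilon)=0.1(3+\hat\varepsilon)\le0.4$. So with $R_H(f,\hat\varepsilon)$ as the benchmark, no bound tending to zero can hold in part (ii).
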